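# A POLYNOMIAL SPECTRAL GAP FOR THE ALIGNMENT MATRIX IN NONLINEAR DIMENSIONALITY REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment methods read the global coordinates of $N$ sample points from the null space of a matrix assembled from overlapping patches. Ye, Zha and Li proved that this null space is correct for fully overlapped patches. We show that it is also separated from the rest of the spectrum by an inverse polynomial in $N$, with high probability, when the sample is random and the patches satisfy a counting condition with a fixed margin. The condition allows patches of bounded size, no two of which share more than one point. If each point lies in at most two patches, the threshold is sharp: below it the null space is wrong, and at it the gap can be smaller than $\exp(-N^{1/3})$, even under full overlap. As a consequence, local coordinates of inverse polynomial accuracy suffice to recover the global ones up to a rigid motion.

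## 1. Introduction

Many high-dimensional data sets are governed by a few parameters, which manifold learning tries to find. In the isometric model, the data are the images of unknown points $\tau_1,\dots,\tau_N\in\mathbb R^d$ under a local isometry. Local Tangent Space Alignment (LTSA) [15] computes coordinates on small patches of the data and combines them into a positive semidefinite alignment matrix $\Phi$. The lowest eigenvectors of $\Phi$ are then used to estimate $T=[\tau_1,\dots,\tau_N]$.

The main theorem of Ye, Zha and Li [12, Theorem 2.6] states that $\operatorname{null}(\Phi)=\operatorname{span}[\mathbf 1,T^T]$ if the patches are *fully overlapped*. This means that they can be merged two groups at a time, each time along $d+1$ affinely independent common points. Zha and Zhang [14] studied the null space further. Gortler, Gotsman, Liu and Thurston [6] observed that for generic points it is governed by Whiteley's theorem in scene analysis [11], which gives a necessary and sufficient count; see [3] for a recent proof.

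A correct null space can be computed from inexact patches only if the next eigenvalue $\lambda$ is not too small. Li, Li and Ye [9] and Ye and Zhi [13] bound $\lambda$ for fully overlapped patches in terms of the geometry of the overlaps. Such bounds do not apply when all pairwise overlaps are small. Moreover, full overlap by itself does not make $\lambda$ inverse polynomial, even for uniformly distributed points, as we shall see. Related eigenvalue bounds for bar frameworks [8] concern favorably chosen positions.

In this paper, we strengthen the null space identity to a polynomial bound on the gap. Suppose that the points have densities at most $\kappa$ on the unit cube and that each lies in a bounded number of patches. Under Whiteley's count with a margin, made precise in Definition 2.1, we prove that
$$\lambda\ge(\eta/N)^{C\log(2\kappa)}\qquad\text{with probability at least }1-\eta .$$
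No expansion property is assumed, and the overlaps need not grow with $N$. We also show that the margin cannot be dropped and that the order $\log\kappa$ of the exponent is optimal.

The main difficulty is that a nearly null vector groups the patches on many scales, in a way that depends on the sample. A union bound over the groupings loses a power of $N$ at each scale. We instead lower the weights of the constraints with high leverage, as in [2], and draw the weights at random so that they reveal little about any one point. This use of randomness comes from the exponential mechanism [10] and from adaptive data analysis [4]. The resulting estimate is a fractional moment bound in the spirit of [1].

Section 2 contains the bound and the examples showing its sharpness. Section 3 applies it to the reconstruction algorithm of [12], and Section 4 records what remains open.

NOTATION. We write $k=d+1$, $[N]=\{1,\dots,N\}$ and $v_j=(1,\tau_j^T)^T$. The vector of ones is $\mathbf 1$. An affine function on $\mathbb R^d$ is identified with its coefficient vector $f\in\mathbb R^k$, so that its value at $\tau_j$ is $v_j^Tf$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

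## 2. Spectral Gap of the Alignment Matrix

Let $N>k$. A *covering* consists of nonempty patches $S_1,\dots,S_s\subset[N]$, with $s\ge2$, whose union is $[N]$. Its *multiplicity* is the largest number of patches containing one index. Let $T_i$ consist of the columns of $T$ indexed by $S_i$, and let $P_i$ be the orthogonal projection with null space $\operatorname{span}[\mathbf 1,T_i^T]$. The alignment matrix $\Phi$ is the sum of the $P_i$, each placed in the rows and columns $S_i$. Equivalently,
$$y^T\Phi y=\sum_{i=1}^s\ \min_{g\in\mathbb R^k}\sum_{j\in S_i}(y_j-v_j^Tg)^2. \tag{2.1}$$
Its *gap* is
$$\lambda=\min\{y^T\Phi y:\ \|y\|=1,\ y\perp\operatorname{span}[\mathbf 1,T^T]\}.$$
Thus $\operatorname{null}(\Phi)=\operatorname{span}[\mathbf 1,T^T]$ exactly when $\lambda>0$.

For a partition $\mathcal P$ of the patches into groups, let $m_j(\mathcal P)$ be the number of groups in which the index $j$ occurs.

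**DEFINITION 2.1.** Let $0\le\gamma<1$. A covering is *$\gamma$-overlapped* if there is a set $L\subset[N]$ of *links* with the following property. For every partition $\mathcal P$ into at least two groups, some link has $m_j(\mathcal P)\ge2$, and
$$\sum_{j\notin L}\bigl(m_j(\mathcal P)-1\bigr)+(1-\gamma)\,\#\{j\in L:m_j(\mathcal P)\ge2\}\ \ge\ k(|\mathcal P|-1). \tag{2.2}$$

The first requirement says that the links connect the patches.

**DEFINITION 2.2.** A random configuration in $[0,1]^d$ is *$\kappa$-diffuse* if it has a joint density and each $\tau_j$, given the other points, has conditional density at most $\kappa$.

Independent points with densities at most $\kappa$ are an example, and their laws may differ. Necessarily $\kappa\ge1$.

We first pass from values at the points to affine functions on the patches. Let $f=(f_1,\dots,f_s)$ with $f_1=0$, regarded as a vector in $\mathbb R^{k(s-1)}$. If $j$ lies in the patches $i_0,\dots,i_r$, define
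$$B_jf=(f_{i_l}-f_{i_0})_{l=1}^r,\qquad M_jf=\bigl(v_j^T(f_{i_l}-f_{i_0})\bigr)_{l=1}^r .$$
For $J\subset[N]$, let $\nu(J)$ be the dimension of $\bigcap_{j\in J}\operatorname{null}(M_j)$ at a generic configuration. The next lemma is a form of Whiteley's theorem [11]. We include a proof for completeness.

**LEMMA 2.3.** *We have*
$$\nu(J)=\max_{\mathcal P}\Bigl(k(|\mathcal P|-1)-\sum_{j\in J}(m_j(\mathcal P)-1)\Bigr).$$
*In particular, a $\gamma$-overlapped covering satisfies*
$$\nu([N]\setminus E)\le(1-\gamma)|E|\qquad\text{for every }E\subset L. \tag{2.3}$$

*Proof.* Counting the conditions on tuples that are constant on the groups of $\mathcal P$ gives the inequality $\ge$.

For the converse, put two patches in the same group of $\mathcal P$ if their functions agree in every solution. Fix a solution whose functions $f_I$, $I\in\mathcal P$, are distinct. Write the equations as $v_j^Tf_I-y_j=0$, with one equation for each occurrence of an index $j\in J$ in a group $I$. It suffices to prove that these equations in the unknowns $(f,y)$ are independent.

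A dependency $\omega$ among them satisfies $\sum_j\omega_{Ij}v_j=0$ and $\sum_I\omega_{Ij}=0$. Groups that share a point of $J$ have different gradients, so their derivatives $g_I$ in a suitable fixed direction are different. The rank is locally constant at a generic configuration, so the fixed solution extends smoothly when $\tau_j$ moves in that direction. Differentiating the equations and applying $\omega$ gives $\sum_I g_I\omega_{Ij}=0$.

Hence $(g_I\omega_{Ij})$ is again a dependency. By iteration, $\sum_Ig_I^n\omega_{Ij}=0$ for all $n\ge0$, and the Vandermonde determinant gives $\omega=0$.

Finally, (2.3) follows by substituting (2.2) into the formula. $\square$

Until the end of the proof of Theorem 2.8, fix a $\gamma$-overlapped covering with $\gamma>0$ and multiplicity at most $\Delta$, and a $\kappa$-diffuse configuration. We may assume that every link lies in at least two patches. Set
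$$\beta=\frac1{8\Delta},\qquad \varepsilon=\frac\gamma5,\qquad A=27^d\kappa^2,\qquad \Lambda=\log\frac{5kA}{\varepsilon},\qquad p=\frac{\beta\varepsilon}{2\Lambda}.$$
Note that $\Lambda\ge2$.

**LEMMA 2.4.** *Let $Q$ be a real polynomial in $n$ variables, of degree at most $2\Delta$ in each, and let $a$ be a nonzero coefficient of $Q$. Then $\int_{[0,1]^n}|Q|^{-2\beta}\le5^n|a|^{-2\beta}$.*

*Proof.* For $n=1$ we have $|a|/|Q(x)|\le\prod_z(1+|z|)/|x-z|$, where $z$ runs over the complex roots. Considering $|z|\le2$ and $|z|>2$ separately gives
$$\int_0^1\Bigl(\frac{1+|z|}{|x-z|}\Bigr)^{1/2}dx\le5.$$
Hölder's inequality with $2\Delta$ factors proves the claim. For general $n$, integrate one variable at a time. $\square$

We now introduce the random weights. Give each link a *level* $\xi_j\ge0$, and put $\xi_j=0$ for $j\notin L$. Fix $\delta>0$ and let
$$G=G(\xi)=\delta I+\sum_{j=1}^Ne^{-\xi_j}M_j^TM_j .$$
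Given $T$, draw $\xi\in[0,\infty)^L$ with density $W/Z$, where
$$W=(\det G)^{-\beta}\exp\Bigl(-\beta(1-\varepsilon)\sum_{j\in L}\xi_j\Bigr),\qquad Z=\int W\,d\xi .$$
The determinant is bounded above and away from zero. Hence $Z$ is finite, and so is $\mathbb E e^{c\xi_j}$ for $c<\beta(1-\varepsilon)$. Expectations refer to the joint law of $(T,\xi)$. No constant below depends on $\delta$.

Let $G_j$ be $G$ with its $j$th summand omitted. Then
$$\det G=\det G_j\cdot\det\bigl(I+e^{-\xi_j}M_jG_j^{-1}M_j^T\bigr). \tag{2.4}$$
In particular, $\det G$ has degree at most $2\Delta$ in each coordinate of $\tau_j$. The next lemma shows that the points remain sufficiently random once the levels are known.

**LEMMA 2.5.** *Condition on $\xi$ and on all points other than $\tau_j$. If $Q$ is a polynomial in $\tau_j$ as in Lemma 2.4, with a nonzero coefficient $a$, then the conditional expectation of $|Q(\tau_j)|^{-\beta}$ is at most $A|a|^{-\beta}$.*

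*Consequently, if $Q$ is a nonzero integer polynomial in at most $n$ of the points, of degree at most $2\Delta$ in each coordinate, then $\mathbb E[\,|Q|^{-\beta}\mid\xi\,]\le A^n$.*

*Proof.* Define $\bar W$ by replacing $\det G$ in $W$ with its maximum over $\tau_j\in[0,1]^d$. Put $\bar Z=\int\bar W\,d\xi$ and $w=W/\bar W\ge1$. Neither $\bar W$ nor $\bar Z$ depends on $\tau_j$. As a polynomial in $\tau_j$, the determinant has a coefficient of modulus at least $(2\Delta+1)^{-d}$ times its maximum. By Lemma 2.4,
$$\int w^2\,d\tau_j\le5^d(2\Delta+1)^{d/(4\Delta)}\le9^d .$$

Let $\varphi\le\kappa$ be the density of $\tau_j$ given only the other points. Then $Z\ge\bar Z$ and $\int Z\varphi\,d\tau_j\le3^d\kappa\bar Z$. When $\xi$ is also given, the density of $\tau_j$ is proportional to $\varphi w\bar Z/Z$. By Jensen's inequality, the integral of this function is at least $(3^d\kappa)^{-1}$. The conditional density is therefore at most $3^d\kappa^2w$.

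The Cauchy–Schwarz inequality and Lemma 2.4 now bound the expectation by $9^d\kappa^25^{d/2}|a|^{-\beta}\le A|a|^{-\beta}$. For the last assertion, apply this to one point at a time, each time passing to a nonzero coefficient polynomial. The process ends with a nonzero integer. $\square$

For a link $j$, define
$$\ell_j=e^{-\xi_j}\operatorname{tr}(M_jG^{-1}M_j^T),\qquad D_j=\operatorname{tr}(B_jG^{-1}B_j^T),\qquad U_j=e^{-\xi_j}D_j .$$
Here $\ell_j\in[0,\Delta]$ is the leverage of the link, while $D_j$ measures how freely the patches containing it can move relative to each other. We show that the leverage is nearly one or more on average, and that $D_j$ is seldom much larger than $e^{\xi_j}$.

**LEMMA 2.6.** *For $j\in L$ and $0<c\le p$,*
$$\mathbb E[e^{c\xi_j}\ell_j]\ge(1-2\varepsilon)\,\mathbb E e^{c\xi_j}-1, \tag{2.5}$$
$$\mathbb E[e^{c\xi_j}U_j^p]\le3\,\mathbb E e^{c\xi_j}. \tag{2.6}$$

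*Proof.* We have $\partial\log W/\partial\xi_j=\beta(\ell_j-1+\varepsilon)$. The function $(e^{c\xi_j}-1)W$ vanishes at $\xi_j=0$ and at infinity. Integrating its derivative gives
$$\mathbb E[e^{c\xi_j}\ell_j]=(1-\varepsilon-c/\beta)\,\mathbb E e^{c\xi_j}+\mathbb E\ell_j-(1-\varepsilon).$$
Since $c/\beta\le\varepsilon$, this proves (2.5).

Let $\mathbb E^*$ denote expectation after reweighting the joint law by $e^{c\xi_j}$ and normalizing. Put
$$Q=\operatorname{tr}(M_jG_j^{-1}M_j^T)>0,\qquad \sigma=\operatorname{tr}(B_jG_j^{-1}B_j^T),\qquad u=e^{-\xi_j}Q .$$
Since $G\succeq G_j$, we have $U_j\le u\cdot(\sigma/Q)$. We estimate the two factors separately.

First, $Q=v_j^T\Sigma v_j$, where $\Sigma$ is the sum of the $k\times k$ diagonal blocks of $B_jG_j^{-1}B_j^T$. This matrix has trace $\sigma$ and does not involve $\tau_j$. Thus $Q$ has a coefficient at least $\sigma/k$. The reweighting depends only on $\xi$, so Lemma 2.5 gives $\mathbb E^*(\sigma/Q)^\beta\le kA$.

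Second, condition on $T$ and on the other levels. Under the reweighted law, $u$ has density proportional to $u^{b-1}\Gamma(u)^{-\beta}$ on $(0,Q]$. Here $b=\beta(1-\varepsilon)-c>0$, and $\Gamma(u)$ is the last determinant in (2.4), so that $u\le\Gamma(u)\le e^u$. If $Q\le1$, then $u\le1$. Otherwise the normalizing integral is at least $e^{-\beta}/b$, while
$$\int_1^\infty u^{\beta\varepsilon/2+b-1-\beta}\,du\le\frac2{\beta\varepsilon}.$$
In both cases the conditional mean of $u^{\beta\varepsilon/2}$ is at most $5/\varepsilon$.

The Cauchy–Schwarz and Jensen inequalities now give $\mathbb E^*U_j^{\beta\varepsilon/4}\le(5kA/\varepsilon)^{1/2}=e^{\Lambda/2}$. As $p=(\beta\varepsilon/4)(2/\Lambda)$, a further use of Jensen's inequality gives $\mathbb E^*U_j^p\le e<3$. $\square$

The overlap condition bounds the leverages in the opposite direction.

**LEMMA 2.7.** *Let $t\ge0$ and $K\ge1$. Put $L_t=\{j\in L:\xi_j>t\}$ and $x_j=\max(t-\xi_j,0)$. There is $C_1=C_1(d,\Delta)\ge1$ such that*
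$$\mathbb E\sum_{j\in L_{t+K}}\ell_j\le(1-\gamma)\,\mathbb E|L_t|+\frac{C_1}K\sum_{j\in L}\mathbb E\Bigl[e^{-x_j}+(\log A+x_j)\min\bigl\{1,(e^{-t}D_j)^{1/2}\bigr\}\Bigr]. \tag{2.7}$$

*Proof.* **Grouping the patches.** Fix a spanning tree on the patches, rooted at patch 1, with each edge labelled by a link common to its two ends. A link labels at most $\Delta$ edges. Let $F_if=f_i$. Give the edge $ii'$ the length $\|(F_i-F_{i'})G^{-1/2}\|_F$, which is at most $2D_j^{1/2}$ if its label is $j$.

Put $R=e^{t/2}$ and choose an independent uniform shift $z\in[0,R)$. Cut every edge along which the distance from the root crosses $z+R\mathbb Z$. Given $(T,\xi)$, an edge labelled $j$ is cut with probability at most
$$2\min\{1,(e^{-t}D_j)^{1/2}\}. \tag{2.8}$$
Let $\mathcal C$ be the set of cut edges and let $n=|\mathcal C|$. If $\pi(i)$ is the vertex nearest the root in the component of $i$, then $\|(F_i-F_{\pi(i)})G^{-1/2}\|_F\le R$.

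Form $Y$ by stacking the matrices $F_iG^{-1/2}$ over the $n$ representatives other than the root. Obtain $\bar M_j$ from $M_j$ by substituting $f_{\pi(i)}$ for $f_i$. It has $kn$ columns, and its rows have squared norm at most $2k$. Every row of $M_jG^{-1/2}-\bar M_jY$ has norm at most $2\sqrt kR$.

**The constraints of level at most $t$.** A common null vector of the $\bar M_j$, $j\notin L_t$, extends to one of the corresponding $M_j$. By (2.3), the stack of these $\bar M_j$ has generic rank $r\ge kn-(1-\gamma)|L_t|$.

By a fixed rule depending only on $\mathcal C$ and $L_t$, choose $r$ generically independent rows of this stack, forming a matrix $M$. Choose likewise a minor $Q_{\mathcal C}$ of $M$, of order $r$, that is not identically zero. If $r=0$, put $Q_{\mathcal C}=1$. This is an integer polynomial in at most $kn$ points, of degree at most $\Delta$ in each coordinate.

Let $b$ of the $r$ singular values of $M$ be below $e^{-K/4}$. The product of all $r$ of them is at least $|Q_{\mathcal C}|$. Using $\|M\|_F^2\le2k^2n$ and $x\le e^{x^2/2}$, we get
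$$b\le\frac4K\Bigl(k^2n+\log\frac1{|Q_{\mathcal C}|}\Bigr). \tag{2.9}$$

For $j\notin L_t$, the rows of $M_jG^{-1/2}$ have norm at most $e^{\xi_j/2}\le R$. Hence $\|MY\|_F^2\le9k^2ne^t$. Let $Y_1$ be the projection of the columns of $Y$ onto the right singular vectors of $M$ with singular value at least $e^{-K/4}$. Then $Y=Y_0+Y_1$, where
$$\operatorname{rank}Y_0\le(1-\gamma)|L_t|+b,\qquad\|Y_1\|_F^2\le9k^2n\,e^{t+K/2}.$$

**The constraints of level above $t+K$.** Let $X$ and $H$ be the stacks of $e^{-\xi_j/2}M_jG^{-1/2}$ and of $e^{-\xi_j/2}\bar M_j$, respectively, over $j\in L_{t+K}$. Then $\|X\|\le1$ and $\|X\|_F^2=\sum_{j\in L_{t+K}}\ell_j$. Moreover,
$$\|X-HY\|_F^2\le4k\Delta|L_t|e^{-K},\qquad\|H\|_F^2\le2k\Delta|L_t|e^{-t-K}.$$
The singular value decomposition gives $H=H_0+H_1$ with
$$\operatorname{rank}H_0\le2k\Delta|L_t|e^{-K/4},\qquad\|H_1\|^2\le e^{-t-3K/4}.$$

Since $\|X\|\le1$, the Eckart–Young theorem gives $\|X\|_F^2\le\operatorname{rank}X'+\|X-X'\|_F^2$ for every $X'$. Take $X'=H_0Y+H_1Y_0$, so that $X-X'=(X-HY)+H_1Y_1$. We obtain
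$$\sum_{j\in L_{t+K}}\ell_j\le(1-\gamma)|L_t|+b+C(d,\Delta)\,e^{-K/4}(|L_t|+n). \tag{2.10}$$

**The dependence of $\mathcal C$ on the sample.** The polynomial $Q_{\mathcal C'}$ is defined by the same rule for every set $\mathcal C'$ of tree edges. Writing $j(a)$ for the label of an edge $a$, put
$$\Xi=\sum_{\mathcal C'}|Q_{\mathcal C'}|^{-\beta}\prod_{a\in\mathcal C'}A^{-k}e^{-x_{j(a)}}\ \ge1 .$$
Given $\xi$, all these polynomials are fixed. Lemma 2.5 and Jensen's inequality give
$$\mathbb E[\log\Xi\mid\xi]\le\log\prod_a\bigl(1+e^{-x_{j(a)}}\bigr)\le\Delta\sum_{j\in L}e^{-x_j}.$$
The term of $\Xi$ belonging to the actual cut shows that
$$\beta\log\frac1{|Q_{\mathcal C}|}\le\log\Xi+\sum_{a\in\mathcal C}\bigl(k\log A+x_{j(a)}\bigr).$$
Insert this into (2.9) and (2.10), and take expectations using (2.8). Since $|L_t|\le\sum_{j\in L}e^{-x_j}$, $\log A\ge1$ and $e^{-K/4}\le4/K$, the result is (2.7). $\square$

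We can now prove the main theorem.

**THEOREM 2.8.** *For all $d,\Delta$ and $0<\gamma<1$ there is a constant $C$ with the following property. Fix a $\gamma$-overlapped covering of $[N]$ of multiplicity at most $\Delta$, and let $T$ be $\kappa$-diffuse. For every $0<\eta<1$, with probability at least $1-\eta$,*
$$\operatorname{null}(\Phi)=\operatorname{span}[\mathbf 1,T^T]\qquad\text{and}\qquad\lambda\ge(\eta/N)^{C\log(2\kappa)}. \tag{2.11}$$

*Proof.* Choose $K=24C_1/(p\varepsilon)$ and $c=\varepsilon/K$. Then $c\le p/4$ and $1/c\le C(d,\Delta,\gamma)\log(2\kappa)$. Put
$$V=\sum_{j\in L}\mathbb E e^{c\xi_j}<\infty .$$

For $t>\xi_j$, the minimum in (2.7) is at most $U_j^pe^{-px_j}$. Also, $\log A\le1/p$ and $xe^{-px/2}\le2/p$. Thus for all $t\ge0$ the bracket in (2.7) is at most
$$\frac3p(1+U_j^p)\,e^{-px_j/2}.$$
Multiply (2.7) by $ce^{ct}$ and integrate over $t\ge0$. We have $\int_0^\infty ce^{ct-px_j/2}dt\le2e^{c\xi_j}$. By (2.6), the right side is therefore at most
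$$\Bigl(1-\gamma+\frac{24C_1}{pK}\Bigr)V=(1-4\varepsilon)V .$$
By (2.5), the left side is at least
$$\sum_{j\in L}\mathbb E\bigl[(e^{c(\xi_j-K)}-1)\ell_j\bigr]\ge(1-3\varepsilon)V-(\Delta+1)N .$$
Hence $V\le(\Delta+1)N/\varepsilon$.

Now $D_j^c=e^{c\xi_j}U_j^c$, so (2.6) and Jensen's inequality give $\sum_j\mathbb E D_j^c\le3V$. Since $G(\xi)\preceq G(0)$,
$$\mathbb E\sum_{j\in L}\bigl(\operatorname{tr}B_jG(0)^{-1}B_j^T\bigr)^c\le\frac{3(\Delta+1)N}{\varepsilon}.$$
This inequality no longer involves the levels. Let $\delta\downarrow0$ and use monotone convergence, followed by Markov's inequality. With probability at least $1-\eta$, every link $j$ and every $f$ satisfy
$$\|B_jf\|^2\le D_*\sum_{l=1}^N\|M_lf\|^2,\qquad D_*=\Bigl(\frac{3(\Delta+1)N}{\varepsilon\eta}\Bigr)^{1/c}. \tag{2.12}$$

Let $y$ be a unit vector orthogonal to $\operatorname{span}[\mathbf 1,T^T]$. Take minimizers $g_i$ in (2.1) and put $f_i=g_i-g_1$. Each entry of $M_lf$ is a difference of two residuals at the point $l$, so $\sum_l\|M_lf\|^2\le2\Delta\,y^T\Phi y$. Applying (2.12) along the spanning tree gives $\|f_i\|^2\le8\Delta s^2D_*\,y^T\Phi y$. As $s\le\Delta N$,
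$$1\le\sum_j(y_j-v_j^Tg_1)^2\le2y^T\Phi y+2kN\max_i\|f_i\|^2\le18k\Delta^3N^3D_*\,y^T\Phi y .$$
This proves (2.11). $\square$

If every shared point is counted only once, no bound on the multiplicity is needed.

**COROLLARY 2.9.** *Let $\mu>0$. Suppose that for every partition $\mathcal P$ of the patches, at least $(d+1+\mu)(|\mathcal P|-1)$ indices occur in two or more groups. Then (2.11) holds with probability at least $1-\eta$ for every $\kappa$-diffuse $T$, with $C$ depending only on $d$ and $\mu$.*

*Proof.* We use the following theorem of Frank, Király and Kriesell [5]. Suppose that every partition $\mathcal P$ of the vertices of a hypergraph is crossed by at least $m(|\mathcal P|-1)$ hyperedges. Then one can choose a pair of vertices from each hyperedge so that the resulting multigraph contains $m$ edge-disjoint spanning trees.

Let $q=\lceil1/\mu\rceil$ and $m=qk+1$. Apply the theorem with the patches as vertices and with $q$ copies of $\{i:j\in S_i\}$ for each shared index $j$. Keep $j$ only in the patches belonging to its $q$ chosen pairs. This does not increase (2.1).

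The new covering has multiplicity at most $2q$, and every partition has at least $m(|\mathcal P|-1)/q$ shared indices. It is therefore $(1/m)$-overlapped with $L=[N]$, and Theorem 2.8 applies. $\square$

REMARK 2.1. Suppose that a covering is fully overlapped at generic points even after a connecting set of links is deleted. Then $\nu([N]\setminus L)=0$, so the covering is $\gamma$-overlapped for every $\gamma<1$.

Full overlap is far from necessary, however. Take a simple $(2d+3)$-edge-connected graph, with one point for each edge and one patch for each vertex. Corollary 2.9 applies with $\mu=1/2$. No two patches share more than one point, so the recursion of [12] cannot begin.

Consider now coverings of multiplicity two whose patches have at least $k$ points. For generic $T$ we have $\dim\operatorname{null}(\Phi)=k+\nu([N])$. By Lemma 2.3, $\lambda>0$ if and only if the covering is $0$-overlapped. The next theorem shows that this condition does not suffice for a polynomial gap, and that the dependence on $\kappa$ in (2.11) is correct.

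**THEOREM 2.10.** *Fix $d\ge1$.*

*(a) For all large $N$ there is a $0$-overlapped covering of multiplicity two with the following property. For independent uniform points in $[0,1]^d$, it is almost surely fully overlapped, but $\lambda\le\exp(-N^{1/3})$ with probability tending to one.*

*(b) For every $0<\gamma<1$ there are $c,\kappa_0>0$ with the following property. For each $\kappa\ge\kappa_0$ and infinitely many $N$, there are a $\gamma$-overlapped covering of multiplicity two and independent points with densities at most $\kappa$ for which $\lambda\le N^{-c\log\kappa}$ almost surely.*

*Proof.* We begin with two observations.

Suppose that the patches can be ordered so that each one after the first has at least $r$ points in the union of its predecessors. Consider the earliest patch of each group of a partition, other than the group of the first patch. It has $r$ points that have already occurred in other groups. Hence $\sum_j(m_j(\mathcal P)-1)\ge r(|\mathcal P|-1)$. If $r\ge k$ and the multiplicity is two, the covering is thus $(1-k/r)$-overlapped. It is also fully overlapped for points in general position.

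Next, reserve $k$ points, and let $\omega>0$ be the modulus of the determinant of their vectors $v_j$. If $y$ vanishes at these points and equals 1 at another, then Cramer's rule gives $\operatorname{dist}(y,\operatorname{span}[\mathbf 1,T^T])\ge c_d\,\omega$. Therefore
$$\lambda\le(c_d\,\omega)^{-2}\,y^T\Phi y . \tag{2.13}$$

(a) From the unreserved indices, form $n=\lceil\log N\rceil$ disjoint chains of length $h=\lfloor N/(2kn)\rfloor$. A chain consists of indices $a_0,\dots,a_h$ and disjoint sets $J_1,\dots,J_h$, each containing $d$ further indices. Its patches are $\{a_{t-1},a_t\}\cup J_t$. One more patch, the base, contains all indices except $a_0,\dots,a_{h-1}$ of each chain. Starting from the base and traversing the chains backwards gives an ordering with $r=k$.

Let $\phi_t(j)$ be the determinant formed by $v_j$ and the vectors indexed by $J_t$. It is affine in $\tau_j$ and vanishes on $J_t$. The variables
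$$X_t=\log|\phi_t(a_t)/\phi_t(a_{t-1})|$$
form a stationary 1-dependent sequence. They have mean zero by symmetry, and all their moments are finite by Lemma 2.4. Given the points $\tau_{a_t}$, they are independent and nonconstant, so the variance of their sum is at least a positive constant times $h$.

By the central limit theorem for 1-dependent sequences [7], the probability that $\sum_tX_t\le-\sqrt h$ is bounded away from zero for large $h$. With probability tending to one, some chain has this property and $c_d\,\omega\ge1/N$.

On that chain put $y_{a_0}=1$ and $y_{a_t}=y_{a_{t-1}}\phi_t(a_t)/\phi_t(a_{t-1})$. Set all other entries to zero. Then $y$ is affine on every patch except the base, where its only nonzero entry is $y_{a_h}$. By (2.13), $\lambda\le N^2e^{-2\sqrt h}\le\exp(-N^{1/3})$ for large $N$.

(b) Let $r=\lceil k/(1-\gamma)\rceil$. Use the $k$ reserved points together with the nodes of a complete $r$-ary tree of depth $h\ge1$. Each internal node forms a patch with its children. The leaves and the reserved points form the base. Working upwards from the base gives the required ordering.

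Distribute the reserved points uniformly in small fixed neighborhoods of the vertices of a simplex, so that $\omega$ is bounded below. Their densities are at most $\kappa_0$ if $\kappa_0$ is large. Distribute a node of even depth uniformly in the slab where the first coordinate is at most $1/\kappa$. For a node of odd depth, use the slab where it is at least $1-1/\kappa$.

Put $y=1$ at the root and $y=0$ at the reserved points. Extend $y$ from a node to its children by a multiple of the first coordinate, or of one minus that coordinate, whichever is small on the children. Each generation multiplies $|y|$ by at most $2/\kappa$. Only the base contributes to (2.1), so $y^T\Phi y\le(4r/\kappa^2)^h$.

For large $\kappa_0$, (2.13) gives $\lambda\le\kappa^{-h}$. Since $N\le r^{3h}$, we may take $c=1/(3\log r)$. $\square$

## 3. Reconstruction from Inexact Local Coordinates

We apply the gap estimate to Algorithm 3.1 of [12]. For a matrix $X$, let $X^\circ$ denote the result of subtracting the mean column from every column. Suppose that the computed centered coordinates $\Theta_i$ of the patches satisfy
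$$\|\Theta_i-V_iT_i^\circ\|\le\zeta \tag{3.1}$$
for some orthogonal matrices $V_i$. The errors may be adversarial, and different patches may make different errors at the same point.

The algorithm assembles a matrix $\Psi$ in the same way as $\Phi$, with $\Theta_i$ in place of $T_i$. It computes an orthonormal basis $[\mathbf 1/\sqrt N,Z^T]$ for the eigenspace of the $k$ smallest eigenvalues. It then selects a patch $i$ and returns
$$T_{\rm out}=\Theta_i(Z_i^\circ)^+Z,$$
where $Z_i$ consists of the columns of $Z$ indexed by $S_i$, and $+$ denotes the pseudoinverse.

**THEOREM 3.1.** *Under the assumptions of Theorem 2.8, there is $C'=C'(d,\Delta,\gamma)$ such that the following holds with probability at least $1-\eta$. Put $H=(N/\eta)^{C'\log(2\kappa)}$. For all local coordinates satisfying (3.1) with $\zeta\le1/H$, and for every choice of the patch $i$,*
$$\|T_{\rm out}-V_iT^\circ\|\le H\zeta .$$

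*Proof.* Write $\lesssim$ for an inequality up to a factor $(N/\eta)^{O(\log(2\kappa))}$. By Lemma 2.4, applied to one point at a time, the determinant of any $k$ of the vectors $v_j$ has modulus below $t$ with probability at most $(5^d\kappa)^kt^{2\beta}$. Combine a union bound with Theorem 2.8. With probability at least $1-\eta$, the gap $\lambda$ and the moduli of all these determinants are $\gtrsim1$.

Separating one patch from the others in (2.2) shows that every patch has at least $k$ points. Hence $[\mathbf 1,T_i^T]$, $T_i^\circ$ and $T^\circ$ have full rank, with smallest singular values $\gtrsim1$.

For $C'$ large, (3.1) therefore changes each local projection by $\lesssim\zeta$, and so $\|\Psi-\Phi\|\lesssim\zeta$. By the Davis–Kahan theorem, the projections onto the lowest $k$ eigenvectors of the two matrices also differ by $\lesssim\zeta$. Thus $\tilde T=T^\circ Z^TZ$ satisfies $\|\tilde T-T^\circ\|\lesssim\zeta$.

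It follows that $T^\circ Z^T$ is invertible and that $\tilde T_i^\circ$ has full row rank. Consequently, $T_{\rm out}=\Theta_i(\tilde T_i^\circ)^+\tilde T$. Finally,
$$\Theta_i(\tilde T_i^\circ)^+-V_i=(\Theta_i-V_i\tilde T_i^\circ)(\tilde T_i^\circ)^+$$
has norm $\lesssim\zeta$, which proves the claim. $\square$

## 4. Concluding Remarks

A fixed margin in the overlap count makes alignment polynomially well conditioned, a conclusion that neither full overlap nor generic rigidity guarantees. For multiplicity two, Theorems 2.8 and 2.10 determine both the threshold and the order of the exponent in $\kappa$.

Two limitations remain. At higher multiplicity, (2.2) counts each link only once, and we do not know whether a fixed margin in Whiteley's unmodified count always suffices. Also, the covering is fixed in advance. For patches chosen from the data, the theorem must be applied conditionally on that choice, and the resulting value of $\kappa$ may grow with $N$.
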